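# The optimal sampling density for learning output statistics with Gaussian process regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine where an expensive function $y$ should be evaluated in order to learn the probability density function (pdf) of its output, with the error measured by the $L^1$ distance between log-pdfs. Output-weighted acquisition functions were designed for this goal, but they minimize approximate bounds on the error. We solve the design problem itself, asymptotically, for noisy observations of a Matérn Gaussian process of smoothness $\nu>2$ in dimension $n\ge2$. Over all sequential strategies and all estimators, the smallest error after $N$ observations is $N^{-(2\nu+n-3)/(4\nu+2n)}$ times an explicit constant determined by the realized function. Two batches of experiments attain it, and all optimal strategies have the same limiting sampling density. On each level set of $y$ this density is proportional to a power of $w/|\nabla y|^{3/2}$, where $w$ is the likelihood ratio. The optimal constant does not depend on how rare the outputs are. Minimizing the likelihood-weighted variance misses the gradient factor and is strictly suboptimal.

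**Keywords**: Sequential design; Gaussian processes; Extreme events; Likelihood ratio; Asymptotic optimality

## 1 Introduction

Risk assessment often requires the full distribution of a response, including its tails, from a small number of simulations or experiments. Mohamad and Sapsis [9] proposed to select these experiments sequentially, using Gaussian process regression (GPR) and a distance between log-pdfs. Sapsis [17] and Blanchard and Sapsis [5] then introduced inexpensive criteria that weight the predictive variance by the ratio of the input pdf to the output pdf. Such criteria work well in applications [5, 11].

Their theoretical status is less clear. Sapsis and Blanchard [18] obtained them from a formal expansion of the worst-case log-pdf error, followed by the Cauchy–Schwarz inequality. Gong and Pan [8] observed that the same argument produces many other weights, and they tuned the weight numerically. Neither work identifies the smallest possible error or the designs that attain it.

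Rigorous results exist for neighboring questions. These include rates for the pdf of a surrogate built on a prescribed grid [7, 16], consistency of sequential Gaussian process designs [4], and upper bounds for prediction under a weight that depends on the unknown function [13]. Exact constants are known for the local time of a stable process observed at equidistant times [1]. For linear functionals of a process, asymptotically optimal design densities go back to Sacks and Ylvisaker [15]; see also [14]. The output pdf is a nonlinear and singular functional, so its best design depends on the function being learned. We know of no earlier lower bound for the log-pdf error that covers all sequential designs.

In this work we find the optimal rate, the optimal constant and the unique optimal sampling density (Theorem 3.2). Along the way we obtain a criterion, computable from the data, that agrees with the actual error to leading order (Theorem 3.6). We then show that the likelihood-weighted criterion is not optimal (Corollary 4.1). The loss is that of [18], and observations are noisy, as in the experiments there. We take the unknown function to be drawn from the GPR prior, whereas [18] considers a worst case over the unit sphere of the native space.

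## 2 Problem setup

The input $x\in\mathbb R^n$, $n\ge2$, has a known density $p_x$, which is a positive Schwartz function, for example a Gaussian mixture. The output $y(x)$ has pdf $p_y$. Given a compact interval $S$ of positive length, the error of an estimate $\tilde p$ is
$$\mathbb D(p_y,\tilde p)=\int_S|\log p_y(s)-\log\tilde p(s)|\,ds .$$

For $u\in C^2(\mathbb R^n)$ we write
$$\langle f\rangle^u_s=\int_{\{u=s,\ \nabla u\ne0\}}\frac{f}{|\nabla u|}\,d\mathcal H^{n-1},\qquad p_u(s)=\langle p_x\rangle^u_s .$$
When $u$ is clear from the context, we drop the superscript and put $g=|\nabla u|$. By the coarea formula, $p_u$ is the pdf of $u(x)$ whenever $g>0$ almost everywhere. We denote by $B_R$ the open ball of radius $R$ about the origin.

### 2.1 Gaussian process regression with a Matérn kernel

Let $y\sim\mathrm{GP}(0,k)$, where
$$k(x,x')=\frac{A}{(2\pi)^n}\int\frac{e^{i\xi\cdot(x-x')}}{(\lambda^{-2}+|\xi|^2)^{\tau}}\,d\xi,\qquad \tau=\nu+\frac n2,\quad \nu>2 .$$
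The paths are $C^2$, and their $C^2$ norms on bounded sets have all moments. Each observation is $y(x_i)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The parameters $A,\lambda,\sigma>0$ and $\nu$ are known.

A *strategy* specifies, for each budget $N$, how to select $x_1,\dots,x_N$ from the earlier observations and independent randomness. Its *design* is $\mu_N=N^{-1}\sum_i\delta_{x_i}$. An *estimator* is any positive function $\tilde p_N$ on $S$ computed from the data $\mathcal D$. All probabilities include the randomness of $y$.

Given $\mathcal D$, the function $y$ is Gaussian with the usual GPR mean $\bar y$, covariance $\bar k$ and variance $\bar\sigma^2$, even for adaptive strategies [4]. The posterior mean of the output pdf is therefore
$$\hat p_N(s)=\mathbb E[p_y(s)\mid\mathcal D]=\int\frac{p_x(x)}{\sqrt{2\pi}\,\bar\sigma(x)}\exp\Big(-\frac{(s-\bar y(x))^2}{2\bar\sigma^2(x)}\Big)dx .$$

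Put $\Lambda=(\lambda^{-2}-\Delta)^{1/2}$ and
$$\gamma=1-\frac3{2\tau},\qquad h=\Big(\frac{\sigma^2}{AN}\Big)^{1/(2\tau)},\qquad r_N=\frac{\sigma}{\sqrt{Nh^3}}=A^{3/(4\tau)}\Big(\frac{\sigma^2}N\Big)^{\gamma/2}.$$
The length $h$ is the width of the equivalent kernel [19, 20], and we take $N$ large enough that $h\le1$. The squared Cameron–Martin norm of the posterior is $N\sigma^{-2}E_N$, where
$$E_N(v)=h^{2\tau}\|\Lambda^\tau v\|_2^2+\int v^2\,d\mu_N,\qquad v\in H^\tau(\mathbb R^n).$$
Hence a linear functional $\ell(y)$ has posterior standard deviation $r_N\|\ell\|_N$, where
$$\|\ell\|_N=h^{3/2}\sup\{|\ell(v)|:E_N(v)\le1\}.$$

### 2.2 The limiting design problem

We first check that the loss is well behaved. Since $\nabla y(x)$ has a bounded density, almost surely $g>0$ almost everywhere. Since $n\ge2$, almost surely $g>0$ on the whole first coordinate axis (Bulinskaya's lemma [3]). By ergodicity $y$ takes every real value on that axis, so $p_y>0$ everywhere. Moreover $p_y$ is lower semicontinuous, so
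$$\underline p:=\min_Sp_y>0\quad\text{almost surely}.$$

Let $w(x)=p_x(x)/p_y(y(x))$ be the likelihood ratio. The cost of a sampling density $q$ will turn out to be
$$J(q)=\int_S\big\langle w^2|\nabla y|^{-3}q^{-\gamma}\big\rangle_s^{1/2}\,ds .$$
Define
$$a=\Big(\frac{w^2}{|\nabla y|^3}\Big)^{\frac1{1+\gamma}},\qquad Z=\int_S\langle a\rangle_s^{\frac{1+\gamma}{2+\gamma}}ds,\qquad q^*(x)=\frac{a(x)\,\mathbf 1_S(y(x))}{Z\,\langle a\rangle_{y(x)}^{1/(2+\gamma)}},\qquad J^*=Z^{1+\gamma/2}. \tag{1}$$
Hölder's inequality, applied on each level set and then in $s$, gives
$$Z\le\int_S\langle a^{1+\gamma}q^{-\gamma}\rangle_s^{\frac1{2+\gamma}}\langle q\rangle_s^{\frac\gamma{2+\gamma}}\,ds\le J(q)^{\frac2{2+\gamma}}\Big(\int q\Big)^{\frac\gamma{2+\gamma}}. \tag{2}$$
Proposition 3.5 shows that $Z<\infty$ almost surely. The equality cases in (2) then show that $q^*$ is the unique minimizer of $J$ subject to $\int q\le1$, and that $J(q^*)=J^*$.

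To compare designs we use $\operatorname{dist}(\mu,\mu')=\sum_{i\ge1}2^{-i}|\int f_i\,d(\mu-\mu')|$, where $(f_i)$ is dense in the unit ball of $C_0(\mathbb R^n)$. The measures of mass at most one form a compact space in this metric.

## 3 Asymptotically optimal data selection

We rely on three standard inequalities.

**Theorem 3.1** (Pisier [12]; Gaussian Poincaré inequality [6]; Anderson [2]). *Let $e$ be a centered Gaussian element of a separable Banach space, and let $\operatorname{sd}(\ell)$ be the standard deviation of $\ell(e)$ for a fixed functional $\ell$. Then:*

*(a) $\mathbb E|F(e)-\mathbb EF(e)|\le\sqrt{\pi/2}\ \mathbb E\operatorname{sd}(DF(e))$ for Lipschitz, Gateaux differentiable $F$;*

*(b) $\operatorname{Var}\|e\|\le\sup_{\|\ell\|\le1}\operatorname{sd}(\ell)^2$;*

*(c) $\mathbb P[\|e+c\|\le t]\le\mathbb P[\|e\|\le t]$ for every fixed $c$ and $t$.*

Set
$$c_\tau=\frac1{2\pi}\int_{\mathbb R}\frac{\omega^2\,d\omega}{1+|\omega|^{2\tau}}=\frac1{2\tau\sin(3\pi/(2\tau))},\qquad\kappa=\sqrt{2c_\tau/\pi}.$$
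Our main result is the following.

**Theorem 3.2.** *Almost surely $0<J^*<\infty$, and the following hold.*

*(i) For every strategy, every estimator and every $t>0$,*
$$\mathbb P\big[\mathbb D(p_y,\tilde p_N)\le(\kappa J^*-t)\,r_N\big]\to0 .$$

*(ii) There is a strategy with two batches for which $\mathbb D(p_y,\hat p_N)/r_N\to\kappa J^*$ in probability.*

*(iii) For every strategy, every estimator and every $\delta>0$,*
$$\lim_{t\downarrow0}\limsup_{N\to\infty}\mathbb P\big[\operatorname{dist}(\mu_N,q^*dx)\ge\delta\ \text{ and }\ \mathbb D(p_y,\tilde p_N)\le(\kappa J^*+t)\,r_N\big]=0 .$$
*In particular, every strategy that attains the limit in (ii) satisfies $\mu_N\to q^*dx$ in probability.*

Both $q^*$ and $J^*$ depend on $p_x$ only through $w$, and $w$ is unchanged when $p_x$ is multiplied by a function of $y(x)$. The optimal constant thus involves only the conditional laws of the input given the output, however improbable the values in $S$ may be. By contrast, the cost of sampling from $p_x$ grows with rarity:
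$$J(p_x)=\int_Sp_y(s)^{-\gamma/2}\langle w^{2-\gamma}g^{-3}\rangle_s^{1/2}ds .$$

The proof reduces the error to a posterior standard deviation of level-set integrals (Sections 3.1 and 3.2), evaluates that quantity (Section 3.3), and optimizes over designs (Section 3.4).

### 3.1 A background grid

For $j\in\mathbb Z^n$ let $U_j=j+[0,1)^n$, and let $\pi_j\propto(1+|j|)^{-n-1}$ sum to one. For $0<t\le1$, a *$t$-cell* is a cube in the partition of some $U_j$ into $\lceil1/t\rceil^n$ equal cubes.

Fix $\varepsilon\in(0,1)$. Divide each $U_j$ into $N_j=\lfloor(\varepsilon N\pi_j)^{1/n}\rfloor^n$ equal cubes, skipping it if $N_j=0$. Their centers form the *$\varepsilon$-grid*, which has at most $\varepsilon N$ points. We allow designs with up to $2N$ points, still normalized by $N^{-1}$. In Sections 3.1 and 3.2 all designs contain the $\varepsilon$-grid. Constants may depend on $\varepsilon$, but not on the rest of the design.

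The first lemma is a sampling inequality in the spirit of [10]. Let $U$ be a finite union of cubes $U_j$, and let $q\ge0$ be bounded on $U$. We say that the designs *dominate $q$ on $U$* if, for some $t_N=o(h)$, we have $\mu_N(P)\ge(1-o(1))\int_Pq$ uniformly over the $t_N$-cells $P\subset U$.

**Lemma 3.3.** *Let $i\in\{0,1,2\}$.*

*(a) If $m$ is a measure on $U_j$ and $|f|\le1$, then $\ell(v)=\int f\cdot\nabla^iv\,dm$ satisfies*
$$\|\ell\|_N\le C\pi_j^{-1/2}h^{(3-n)/2-i}\Big(\sum_{h\text{-cells }\Gamma}m(\Gamma)^2\Big)^{1/2}.$$

*(b) $h^{2i}\|\nabla^iv\|^2_{L^2(U_j)}\le C\pi_j^{-1}E_N(v)$.*

*(c) If the designs dominate $q$ on $U$, then, uniformly in $v$,*
$$E^q(v):=h^{2\tau}\|\Lambda^\tau v\|_2^2+\int_Uqv^2\le(1+o(1))E_N(v).$$

**Proof:** Put $G_t^2=\|v\|^2_{L^2(U_j)}+t^{2\tau}\|\Lambda^\tau v\|_2^2$. Since $\tau-n/2>2$, we may apply the Sobolev embedding on each rescaled $t$-cell $\Gamma\subset U_j$. The squared $H^\tau$ seminorm is superadditive over disjoint cubes, so
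$$\sum_\Gamma t^{n+2i}\sup_\Gamma|\nabla^iv|^2\le CG_t^2. \tag{3}$$
Let $t'\le t$, and let $\mu'$ give each $t'$-cell of $U_j$ the same mass as $q\,dx$. Comparing $v$ with its values at the centers of these cells, and using (3) with $i=1$, gives
$$\|v\|_{L^2(U_j,\,q\,dx)}\le\|v\|_{L^2(\mu')}+C\|q\|_\infty^{1/2}(t'/t)\,G_t. \tag{4}$$

Take $q=1$, $\mu'$ uniform on the grid points in $U_j$, $t'=N_j^{-1/n}$ and $t=Mt'$. For a large constant $M$, the $L^2$ part of $G_t$ is absorbed on the left. As $t'^{2\tau}\le1/N_j$, we obtain
$$\|v\|^2_{L^2(U_j)}\le\frac C{1+N_j}\Big(N\int v^2d\mu_N+\|\Lambda^\tau v\|_2^2\Big)\le C\pi_j^{-1}E_N(v).$$
When $N_j<M^n$ the first inequality holds trivially.

Thus $G_h^2\le C\pi_j^{-1}E_N(v)$. Now (3) with $t=h$ gives (b) and, by Cauchy–Schwarz, (a). Inequality (4) with $t=h$ and $t'=t_N$ gives (c). ∎

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. For $R\ge1$ and $u\in C^2$ define
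$$\eta=\chi(Rg)\,\big(1-\chi(|x|/R)\big),\qquad b^u=-\eta\,p_x\frac{\nabla u}{g^2},\qquad\ell^u_s(v)=\langle b^u\cdot\nabla v\rangle^u_s .$$
The cutoff $\eta$ removes distant inputs and nearly critical points. The functional $\ell^u_s$ is the leading part of the derivative of $u\mapsto p_u(s)$.

**Lemma 3.4.** *Fix $R$. Then $\sup_s\|\ell^u_s\|_N\le C_R(1+\|u\|_{C^2(B_{3R})})^n$. Moreover $\|y-\bar y\|_{C^1(B_{3R})}$ and $\sup_s\|\ell^y_s-\ell^{\bar y}_s\|_N$ tend to zero in probability, and*
$$\mathbb E\int_{\mathbb R}\|\ell^y_s-\ell_s^{\bar y}\|_N\,ds\to0 .$$

**Proof:** Suppose $|\nabla u-\zeta|\le|\zeta|/2$ on a convex set $V$, for a fixed vector $\zeta\neq0$. Each level set in $V$ is then a graph of bounded slope in the direction $\zeta$, so
$$\mathcal H^{n-1}(V\cap\{u=s\})\le C(\operatorname{diam}V)^{n-1}. \tag{5}$$

Put $K=1+\|u\|_{C^2(B_{3R})}$ and $W=\{|x|\le2R,\ g\ge1/(2R)\}$. Cover $W$ by cubes of side $c/(RK)$ and use (5). The measure $\langle\mathbf 1_W\,\cdot\,\rangle_s$ then has total mass at most $C_RK^n$, and it gives each $h$-cell mass at most $C_RK^nh^{n-1}$. By Lemma 3.3(a),
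$$\big\|v\mapsto\langle f\cdot\nabla^iv\rangle_s\big\|_N\le C_RK^nh^{1-i}\quad\text{whenever }|f|\le\mathbf 1_W. \tag{6}$$
The case $i=1$ gives the first claim.

Let $e=y-\bar y$. By Jensen's inequality, all moments of $\|\bar y\|_{C^2(B_{4R})}$ are bounded in $N$. Lemma 3.3(a) with a point mass gives $\bar\sigma\le C_Rh^\nu$ on $B_{4R}$. A union bound over a mesh of spacing $h^2$ then gives $\sup_{B_{4R}}|e|=O_{\mathbb P}(h^2)$. Taylor's formula with step $h$ gives $\sup_{B_{3R}}|\nabla e|=O_{\mathbb P}(h)$.

Put $u_t=\bar y+te$. With probability tending to one, $|\nabla u_t|\ge1/(2R)$ on the supports of $b^y$ and $b^{\bar y}$ for all $t\in[0,1]$. On that event,
$$\ell^y_s(v)-\ell^{\bar y}_s(v)=\langle(b^y-b^{\bar y})\cdot\nabla v\rangle_s^{\bar y}-\int_0^1\Big\langle\operatorname{div}\Big(e\,(b^y\cdot\nabla v)\frac{\nabla u_t}{|\nabla u_t|^2}\Big)\Big\rangle^{u_t}_sdt .$$
This identity follows by testing against a smooth function of $s$ and integrating by parts. The coefficients of $\nabla v$ are $O_{\mathbb P}(h)$ and those of $\nabla^2v$ are $O_{\mathbb P}(h^2)$. By (6), the difference has norm $O_{\mathbb P}(h)$, uniformly in $s$.

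Finally, $\ell^u_s=0$ for $|s|>K$. The first claim therefore gives the uniform integrability needed for the last one. ∎

### 3.2 Asymptotic form of the error

Let $X_s=\ell_s^{\bar y}(y-\bar y)$, which is a centered Gaussian process given the data. A first-order perturbation formula for the pdf appears in [9]. We need to control its remainder at the scale $r_N$, including near critical values of $y$, where $p_y$ can be singular.

**Proposition 3.5.** *For any strategies containing the $\varepsilon$-grid, possibly depending on $R$,*
$$\lim_{R\to\infty}\limsup_{N\to\infty}\ r_N^{-1}\,\mathbb E\|p_y-\hat p_N-X\|_{L^1(\mathbb R)}=0 .$$
*Moreover, almost surely,*
$$\int_S\big\langle(p_x^2g^{-3})^{\frac1{1+\gamma}}\big\rangle_s^{\frac{1+\gamma}{2+\gamma}}ds<\infty, \tag{7}$$
*and hence $Z<\infty$.*

**Proof:** *Step 1: reduction to a derivative.* Let $N\ge R$ and $p^\flat_u(s)=\langle p_x\chi(Ng)\rangle^u_s$. Then $\mathbb E\|p_y-p_y^\flat\|_1\le CN^{-n}=o(r_N)$.

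For a mollifier $\varphi$, consider the functional
$$u\mapsto(\varphi*p^\flat_u)(s)=\int p_x\,\chi(N|\nabla u|)\,\varphi(s-u)\,dx .$$
It is Lipschitz and Gateaux differentiable on $W^{1,1}(p_xdx)\cap C^1(\bar B_{2R})$. After integration by parts, its derivative at $y$ in a direction $v\in H^\tau$ is the convolution of $\varphi$ with
$$L_s(v)=\Big\langle-\operatorname{div}\Big(p_x\chi(Ng)\,v\,\frac{\nabla y}{g^2}\Big)+p_xN\chi'(Ng)\frac{\nabla y\cdot\nabla v}g\Big\rangle^y_s .$$
Apply Theorem 3.1(a), given the data, to this functional minus $(\varphi*X)(s)$. Integrate in $s$ and let $\varphi$ tend to a point mass. Fatou's lemma and Lemma 3.4 give
$$r_N^{-1}\mathbb E\|p_y-\hat p_N-X\|_1\le\sqrt{\pi/2}\ \mathbb E\int\|L_s-\ell^y_s\|_N\,ds+o(1). \tag{8}$$

*Step 2: decomposition by the size of the gradient.* Constants below do not depend on $R$. Write $(L_s-\ell_s^y)(v)=\langle f_0v+f_1\cdot\nabla v\rangle_s$. Put $K_j=1+\|y\|_{C^2(U_j)}$ and $p_j=\sup_{U_j}(p_x+|\nabla p_x|)$.

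Split $U_j$ into $\Omega_1=\{g\ge1\}$ and $\Omega_\rho=\{\rho\le g<2\rho\}$ for $\rho=\frac12,\frac14,\dots$. Only $\rho\ge1/(2N)$ contributes, and on $\Omega_\rho$,
$$|f_0|\le Cp_jK_j\rho^{-2},\qquad|f_1|\le Cp_j\,\iota\,\rho^{-1}.$$
Here $\iota=0$ if $\rho\ge2/R$ and $U_j\subset B_R$, and $\iota=1$ otherwise.

Let $P$ be a $(c\rho/K_j)$-cell meeting $\Omega_\rho$, with $c$ so small that $\nabla y$ varies by at most $\rho/4$ on $P$. The interval $y(P)$ has length at most $C\rho^2$. By (5), for every $h$-cell $\Gamma$,
$$\langle\mathbf 1_P\rangle_s\le C\rho^{n-2},\qquad\langle\mathbf 1_{P\cap\Gamma}\rangle_s\le C\min(h,\rho)^{n-1}\rho^{-1}. \tag{9}$$
By Lemma 3.3(a), the contribution of $P\cap\Omega_\rho$ to $\int\|L_s-\ell_s^y\|_Nds$ is at most $Cp_j\pi_j^{-1/2}$ times
$$\rho^2h^{\frac{3-n}2}\Big(\frac{K_j}{\rho^2}+\frac\iota{h\rho}\Big)\min(h,\rho)^{\frac{n-1}2}\rho^{\frac{n-3}2}=\min\Big(\rho,\frac{\rho^2}h\Big)^{\frac{n-1}2}\Big(\frac{K_jh}\rho+\iota\Big)\le K_jh^{1/2}+\iota\rho^{1/2}.$$
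The last step uses $n\ge2$.

*Step 3: counting cells.* For $\rho<1$, each such $P$ lies in $\{g\le3\rho\}$. Their number $n_{j,\rho}$ is thus at most $C(K_j/\rho)^n\,|U_j\cap\{g\le3\rho\}|$. Also $n_{j,1}\le CK_j^n$. Since $\mathbb P[g(x)\le3\rho]\le C\rho^n$, Hölder's inequality and stationarity give
$$\mathbb E[K_jn_{j,\rho}]\le C_\alpha\rho^{-\alpha}\quad\text{for every }\alpha>0 .$$
Take $\alpha=1/(8\tau)$. The expectation on the right of (8) is at most
$$C\sum_jp_j\pi_j^{-1/2}\Big(N^\alpha h^{1/2}+\sum_\rho\iota\,\rho^{1/2-\alpha}\Big).$$
The series $\sum_jp_j\pi_j^{-1/2}$ converges and $N^\alpha h^{1/2}\to0$. The remaining term tends to zero as $R\to\infty$, by dominated convergence. This proves the first claim.

Let $q_0=\sum_j\pi_j\mathbf 1_{U_j}$. By (9), each cell $P$, now for any dyadic $\rho\le 1$, contributes at most $Cp_j\pi_j^{-1/2}\rho^{(n-1)/2}$ to $\int\langle p_x^2g^{-3}q_0^{-\gamma}\rangle_s^{1/2}ds$. This integral therefore has finite expectation. Inequality (2), with $p_x$ in place of $w$, gives (7). Finally, $w\le p_x/\underline p$ on $y^{-1}(S)$, so $Z<\infty$. ∎

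We now define the selection criterion
$$Q_N=\int_S\frac{r_N\|\ell_s^{\bar y}\|_N}{\hat p_N(s)}\,ds=\int_S\frac{\big\langle\big\langle\,b^{\bar y}(x)^{\mathsf T}\,\nabla_x\nabla_{x'}^{\mathsf T}\bar k(x,x')\,b^{\bar y}(x')\,\big\rangle\big\rangle_s^{1/2}}{\hat p_N(s)}\,ds, \tag{10}$$
where the double bracket integrates both $x$ and $x'$ over $\{\bar y=s\}$. Its normalized counterpart for the true function is
$$\Sigma_N=\int_S\frac{\|\ell^y_s\|_N}{p_y(s)}\,ds .$$
Both depend on $R$. Call random variables $\xi_{N,R}$ *negligible* if $\lim_R\limsup_N\mathbb P[|\xi_{N,R}|>t]=0$ for every $t>0$.

**Theorem 3.6.** *Under the assumptions of Proposition 3.5, $Q_N/r_N-\Sigma_N\to0$ in probability for each $R$. Up to negligible terms, and for every estimator $\tilde p_N$,*
$$\frac{\mathbb D(p_y,\hat p_N)}{r_N}=\sqrt{\frac2\pi}\,\frac{Q_N}{r_N},\qquad\frac{\mathbb D(p_y,\tilde p_N)}{r_N}\ge\sqrt{\frac2\pi}\,\frac{Q_N}{r_N}.$$

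**Proof:** On $S$, both $p_y$ and $\hat p_N$ are at least $m_0=\min(\underline p,\mathbb E[\underline p\mid\mathcal D])$. The conditional Markov inequality gives
$$\mathbb P\big[\mathbb E[\underline p\mid\mathcal D]\le t\big]\le\mathbb P[\underline p\le\sqrt t]+\sqrt t ,$$
so $1/m_0$ is bounded in probability, uniformly over strategies.

All norms below are taken over $S$. For fixed $R$, Lemma 3.4 gives $\|X\|_2=O_{\mathbb P}(r_N)$. The bound obtained for (8) then gives $\|p_y-\hat p_N\|_1\to0$ in probability. Together with Lemma 3.4, this proves the first claim.

By the mean value theorem and Cauchy–Schwarz,
$$\Big\|\log p_y-\log\hat p_N-\frac X{\hat p_N}\Big\|_1\le\frac{\|p_y-\hat p_N-X\|_1}{m_0}+\frac{\|X\|_2\,\|p_y-\hat p_N\|_1^{1/2}}{m_0^{3/2}} .$$
After division by $r_N$, the right side is negligible.

Given the data, $Y=X/(r_N\hat p_N)$ is a centered Gaussian element of $L^1(S)$, and its mean norm is $\sqrt{2/\pi}\,Q_N/r_N$. For $|\phi|\le\mathbf 1_S$, the functional
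$$\int\phi(s)\,\ell_s^{\bar y}(v)\,ds=\int\phi(\bar y)\,b^{\bar y}\cdot\nabla v\,dx$$
has norm $\|\cdot\|_N$ at most $C_Rh^{1/2}$, by Lemma 3.3(b). Theorem 3.1(b) thus bounds the conditional variance of $\|Y\|_1$ by $C_Rh/m_0^2$. This proves the equality.

Replacing $\hat p_N$ by $\tilde p_N$ shifts $Y$ by a function of the data. If that function is not integrable, the loss is infinite. Otherwise Theorem 3.1(c) gives the inequality. ∎

The error is therefore governed by the *normal derivative* of $y-\bar y$, integrated over a level set. The expansion in [18] transfers this derivative to the factor $1/p_y$. That transfer is an integration by parts in $s$, which is not available under the absolute value in $\mathbb D$.

### 3.3 Dependence on the design

Fix a realization of $y$ with the almost sure properties above. The arguments in this subsection are deterministic.

Let $\Phi$ have an even Fourier transform $\hat\Phi\in C_c^\infty(\mathbb R)$ with $0\le\hat\Phi\le1=\hat\Phi(0)$. For $M\ge1$ put $\Phi_M(t)=M\Phi(Mt)$. With $D=-i\,d/dt$, define
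$$\psi=(1+|D|^{2\tau})^{-1}\Phi_M',\qquad I_0=\|\psi\|_2^2,\qquad I_1=\||D|^\tau\psi\|_2^2 .$$
By Plancherel's theorem and Fourier inversion,
$$I_0+I_1\le c_\tau,\qquad|\psi'(0)|\to c_\tau\quad(M\to\infty). \tag{11}$$
The functions $\psi^{(i)}$ and $|D|^{2\tau}\psi$ have Fourier transforms in $C_c^2$, so they are $O((1+|t|)^{-2})$.

Let $\beta\in C_c^\infty(\{g>0\})$ and let $\theta>0$ be smooth. Since $y$ need not lie in $H^\tau_{\rm loc}$, we use its mollification $y_h$ at scale $h$ by an even, compactly supported kernel. Set
$$T=\theta\,\frac{y-s}h,\qquad v_s=\beta\,\psi\Big(\theta\,\frac{y_h-s}h\Big).$$

**Lemma 3.7.** *For each $s$, up to errors of size $o(h^{1/2})$ in $L^2(\mathbb R^n)$,*
$$v_s=\beta\psi(T),\qquad h^{2\tau}\Lambda^{2\tau}v_s=\beta\,(\theta g)^{2\tau}(|D|^{2\tau}\psi)(T).$$
*Outside a fixed neighborhood of $\operatorname{supp}\beta$, the second error is $O(h^{2\tau})$ in $L^2$. Moreover,*
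$$h^{2\tau-1}\|\Lambda^\tau v_s\|_2^2\to I_1\langle\beta^2\theta^{-1}(\theta g)^{2\tau}\rangle_s ,$$
*and the left side is bounded uniformly in $h$ and $s\in S$.*

**Proof:** Let $F(x,t)=O((1+|t|)^{-2})$ be continuous and vanish for $x$ outside a compact subset of $\{g>0\}$. The coarea formula gives
$$h^{-1}\int F(x,T)\,dx=\int\langle F(\cdot,\theta t)\rangle_{s+ht}\,dt\to\Big\langle\theta^{-1}\int F(\cdot,t)\,dt\Big\rangle_s , \tag{12}$$
with a bound uniform in $s$.

On compact sets, $y_h-y=O(h^2)$, $\nabla y_h-\nabla y=O(h)$, and $\nabla^iy_h=O(h^{2-i})$ for $i\ge2$. Also $hT$ is bounded. For every polynomial $\Pi$, the chain rule therefore gives, on $\operatorname{supp}\beta$,
$$\Pi(h^2\Lambda^2)v_s=\beta\,[\Pi(\theta^2g^2D^2)\psi](T)+O\big(h(1+|T|)^{-1}\big), \tag{13}$$
where $\theta g$ is frozen at the point $x$.

Define a measure $\varpi_h$ on $[0,\infty)$ by $\int f\,d\varpi_h=h^{-1}\int v_s\,f(h^2\Lambda^2)v_s\,dx$. By (12) and (13), its moments converge to those of the measure $\varpi$ given by
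$$\int f\,d\varpi=\Big\langle\frac{\beta^2}{2\pi\theta}\int f(\theta^2g^2\omega^2)\,|\hat\psi(\omega)|^2d\omega\Big\rangle_s .$$
This measure has compact support, so it is determined by its moments. Hence $\int f\,d\varpi_h\to\int f\,d\varpi$ for every continuous $f$ of polynomial growth.

Take $f(t)=t^\tau-\Pi(t)$. Then $h^{-1}\|f(h^2\Lambda^2)v_s\|_2^2\to\int f^2d\varpi$. By (12), $h^{-1}\|\beta[f(\theta^2g^2D^2)\psi](T)\|_2^2$ has the same limit. Weierstrass's theorem makes this limit arbitrarily small, so (13) gives the two expansions.

The last limit in the lemma is the case $f(t)=t^\tau$, and the uniform bound follows from the integer moments. The estimate away from $\operatorname{supp}\beta$ holds because the kernel of $\Lambda^{2\tau}$ is smooth and rapidly decreasing away from the origin. ∎

The next bound holds for all designs, including those that cluster at small scales.

**Proposition 3.8.** *Let $\mu$ be a finite measure whose absolutely continuous part has density $q$, and let $t<\sqrt{c_\tau}\,J(q)$. There is $\delta>0$ such that $\Sigma_N>t$ whenever $R,N\ge1/\delta$ and $\operatorname{dist}(\mu_N,\mu)<\delta$.*

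**Proof:** For large $R$ we have $\eta=1$ on $\operatorname{supp}\beta$. Then $\ell^y_s(v_s)$ does not depend on $R$, and
$$\alpha_h(s):=\frac{h\,|\ell^y_s(v_s)|}{p_y(s)}\to\alpha(s):=|\psi'(0)\langle w\beta\theta\rangle_s| .$$
Let $z\ge0$ be continuous with compact support in the interior of $S$. By the arithmetic–geometric mean inequality,
$$\frac{\|\ell_s^y\|_N}{p_y(s)}\ge\frac{\alpha_h}{(E_N(v_s)/h)^{1/2}}\ge\frac32\alpha_h^{2/3}z^{1/3}-\frac z2\,\frac{E_N(v_s)}h .$$
Moreover $h^{-1}\int z(s)v_s(x)^2ds\to I_0\,z(y)\beta^2/\theta$ uniformly in $x$. Integrating in $s$ and using Lemma 3.7, we get $\Sigma_N\ge\mathcal A(\mu_N)-o(1)$, uniformly over designs and large $R$, where
$$\mathcal A(\mu)=\int_S\Big(\frac32\alpha^{2/3}z^{1/3}-\frac{I_1z}2\Big\langle\frac{\beta^2(\theta g)^{2\tau}}\theta\Big\rangle_s\Big)ds-\frac{I_0}2\int\frac{z(y)\beta^2}\theta\,d\mu .$$
The functional $\mathcal A$ is continuous in $\mu$. It remains to show that its supremum over $\beta,\theta,z,M$ is at least $\sqrt{c_\tau}J(q)$.

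By bounded approximation almost everywhere for $dx+\mu$, we may allow bounded Borel $\beta$ with compact support in $\{g>0\}$, and Borel $\theta$ bounded above and away from zero. Let
$$G=\{|x|\le1/\epsilon,\ g\ge\epsilon,\ q\le1/\epsilon,\ y\in S\},$$
with a Lebesgue-null set carrying the singular part of $\mu$ removed. On $G$ choose
$$\theta=(q+\epsilon)^{1/(2\tau)}/g,\qquad\beta=w\theta^2/(q+\epsilon),$$
and elsewhere take $\theta=1$ and $\beta=0$. With $V(s)=\langle\mathbf 1_Gw^2g^{-3}(q+\epsilon)^{-\gamma}\rangle_s$, (11) gives
$$\mathcal A(\mu)\ge\int_S\Big(\frac32\big(|\psi'(0)|V\big)^{2/3}z^{1/3}-\frac12c_\tau Vz\Big)ds .$$
We may now allow bounded Borel $z$. Optimizing $z$ pointwise, with truncation, gives $|\psi'(0)|c_\tau^{-1/2}\int_SV^{1/2}ds$. Let $M\to\infty$ and $\epsilon\to0$, and use (11) and monotone convergence. ∎

Designs that are evenly spread below the scale $h$ attain this bound.

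**Proposition 3.9.** *Fix $R$, $s$, and a finite union $U\supset B_{3R}$ of cubes $U_j$. Let $q$ be continuous and positive on $\bar U$. If the designs contain the $\varepsilon$-grid and dominate $q$ on $U$, then*
$$\limsup_N\|\ell^y_s\|_N^2\le c_\tau\langle\eta^2p_x^2g^{-3}q^{-\gamma}\rangle_s .$$

**Proof:** Fix a compact neighborhood $\Omega\subset B_{3R}\cap\{g>0\}$ of $\operatorname{supp}\eta$. Choose smooth $\theta$ and $\beta$, with $\operatorname{supp}\beta\subset\Omega$, that are within a small $\delta$ on $\Omega$ of $\theta_0=q^{1/(2\tau)}/g$ and $\eta p_x\theta_0^2/q$. Write $E^q(\cdot,\cdot)$ for the bilinear form of $E^q$, and set
$$\ell'(v)=h^{-2}E^q(v_s,v),\qquad\ell''(v)=h^{-2}\int\eta p_x\theta^2\,\Phi_M'(T)\,v\,dx .$$
Cauchy–Schwarz, Lemma 3.3(c), Lemma 3.7 and (11) give
$$\limsup_N\|\ell'\|_N^2\le\lim_Nh^{-1}E^q(v_s)\le c_\tau\langle\eta^2p_x^2g^{-3}q^{-\gamma}\rangle_s+C_M\delta .$$

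Since $\psi+|D|^{2\tau}\psi=\Phi_M'$, Lemma 3.7 also gives $\|\ell'-\ell''\|_N\le C_M\delta+o(1)$. Here we use Lemma 3.3(b) inside $U$, and $\|v\|_2\le Ch^{-\tau}E_N(v)^{1/2}$ outside $U$.

It remains to compare $\ell''$ with $\ell^y_s$. Put $\mathbf n=\nabla y/g^2$, so that $\mathbf n\cdot\nabla T=\theta/h+O(|T|)$. Then
$$h^{-2}\theta^2\Phi_M'(T)=\mathbf n\cdot\nabla\big[h^{-1}\theta\,\Phi_M(T)\big]+O\big(h^{-1}(1+|T|)^{-1}\big).$$
Integrate by parts and put $f=b^y\cdot\nabla v$. By (12) and Lemma 3.3(b), $\ell''(v)$ equals $\int h^{-1}\theta\,\Phi_M(T)f\,dx$ up to a functional of norm $O(h)$.

The function $H(t)=\int_{-\infty}^t\Phi-\mathbf 1_{t>0}$ decreases rapidly. The divergence theorem on the two sides of $\{y=s\}$ gives
$$\int h^{-1}\theta\,\Phi_M(T)f\,dx-\langle f\rangle_s=-\int H(MT)\operatorname{div}(f\mathbf n)\,dx+\int O\big(|T\Phi_M(T)|\big)f\,dx .$$
The last term has norm $O(h)$. In the other term, $|\operatorname{div}(f\mathbf n)|\le C(|\nabla v|+|\nabla^2v|)$ and $\|H(MT)\|_{L^2(\Omega)}\le C(h/M)^{1/2}$, with $C$ independent of $M$ and $\delta$. Lemma 3.3(b) gives
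$$\|\ell''-\ell^y_s\|_N\le CM^{-1/2}+o(1).$$
Let $N\to\infty$, then $\delta\to0$, then $M\to\infty$. ∎

### 3.4 Proof of Theorem 3.2

Finiteness of $J^*$ follows from Proposition 3.5, and positivity is clear from (1).

*Parts (i) and (iii).* After the strategy has finished, add observations on the $\varepsilon$-grid. This moves the design by at most $\varepsilon$ in the metric $\operatorname{dist}$. The estimator remains a function of the enlarged data, so Theorem 3.6 applies to it. Let $\Sigma'$ denote $\sqrt{2/\pi}\,\Sigma_N$ for the enlarged design.

Fix $y$ and $t>0$. Every measure of mass at most one has $J(q)\ge J^*$. Proposition 3.8 and a finite cover show that $\Sigma'>\kappa J^*-t/2$ for all designs, once $\varepsilon$ is small and $R,N$ are large. By bounded convergence,
$$\mathbb P[\Sigma'\le\kappa J^*-t/2]\to0\quad\text{as }(\varepsilon,R,N)\to(0,\infty,\infty).$$
Choosing first $\varepsilon$, then $R$, then $N$, and applying Theorem 3.6 proves (i).

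On the compact set of measures of mass at most one with $\operatorname{dist}(\mu,q^*dx)\ge\delta$, uniqueness in (2) gives $J(q)>J^*$. A finite cover now gives a positive margin, depending on $y$. Hence
$$\mathbb P\big[\operatorname{dist}(\mu_N,q^*dx)\ge\delta,\ \Sigma'\le\kappa J^*+2t\big]\to0\quad\text{as }(t,\varepsilon,R,N)\to(0,0,\infty,\infty).$$
Theorem 3.6 then proves (iii).

*Part (ii).* For $u\in C^2$ let $p^R_u(s)=\langle\eta p_x\rangle_s^u$. If $\min_Sp_u^R>0$, define $q^R_u$ and $Z^R_u$ by (1), with $y$ replaced by $u$ and $w$ by $\eta p_x/p_u^R(u)$. Otherwise put $q_u^R=p_x$. The strategy is:

1. Observe $y$ on the $\varepsilon$-grid and compute the GPR mean $\bar y_0$.
2. Draw all remaining inputs independently from $q^R_{\bar y_0}$.

The continuous functions $p_y^R$ increase to $p_y>0$. By compactness, almost surely $\min_Sp_y^R>0$ for large $R$. By (7) and dominated convergence, $Z_y^R\to Z$.

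Fix $R$ and work on the event $\min_Sp_y^R>0$. Let $\zeta$ be continuous with values in $[0,1]$ and compact support in the interior of $S$. By the implicit function theorem, the truncated level-set integrals are jointly continuous in $s$ and $u\in C^1(B_{3R})$. Lemma 3.4 therefore gives, uniformly in $x$,
$$q^R_{\bar y_0}\ge\zeta(y)\,q_y^R-o_{\mathbb P}(1).$$

Fix $U\supset B_{3R}$ and take $t_N=N^{-\alpha}$ with $1/(2\tau)<\alpha<1/n$. For large $N$ the grid gives every $t_N$-cell $P\subset U$ mass at least $c|P|$, with $c>0$. Since $Nt_N^n$ is a positive power of $N$, Chernoff's bound and a union bound show that the second batch gives all these cells mass at least $(1-\varepsilon)\int_Pq^R_{\bar y_0}-o_{\mathbb P}(1)|P|$.

Every subsequence thus has a further subsequence along which, almost surely, the designs dominate $(1-\varepsilon)\zeta(y)q_y^R+c$ on $U$. Use Proposition 3.9 at the levels with $\zeta(s)=1$, and the uniform bound of Lemma 3.4 at the others. Let $\{\zeta=1\}$ exhaust the interior of $S$. Since $p_y\ge p_y^R$, we obtain
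$$\Sigma_N\le\sqrt{c_\tau}\,(1-\varepsilon)^{-\gamma/2}(Z^R_y)^{1+\gamma/2}+o_{\mathbb P}(1).$$

By Theorem 3.6, for each integer $i\ge1$ we can choose $\varepsilon_i$, then $R_i$, then an increasing threshold $N^{(i)}$, such that
$$\mathbb P\big[\mathbb D(p_y,\hat p_N)/r_N>\kappa J^*+1/i\big]\le1/i\quad\text{for }N\ge N^{(i)} .$$
Use $(\varepsilon_i,R_i)$ when $N^{(i)}\le N<N^{(i+1)}$. Together with (i), this proves (ii). ∎

The second batch can also be chosen by minimizing the criterion (10) to within $o(r_N)$, with $\bar y$ and $\hat p_N$ frozen after the first batch. By Lemma 3.4 and the proof of Theorem 3.6, the frozen criterion differs from $r_N\Sigma_N$ by $o_{\mathbb P}(r_N)$, uniformly over second batches. Its minimizer therefore does asymptotically as well as the random batch.

## 4 Comparison with existing sampling criteria

The likelihood-weighted criterion of [5, 17, 18], known as IVR-LW, is
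$$\mathcal I_N=\int_{y^{-1}(S)}w(x)\,\bar\sigma^2(x)\,dx$$
when evaluated with the exact likelihood ratio. Call a strategy *strictly suboptimal* if, for every estimator,
$$\lim_{t\downarrow0}\limsup_N\mathbb P\big[\mathbb D(p_y,\tilde p_N)\le(\kappa J^*+t)r_N\big]=0 .$$

**Corollary 4.1.** *A strategy is strictly suboptimal in each of the following cases.*

*(a) Its inputs do not depend on the observations.*

*(b) Its designs converge in probability to a density $p_x(x)^cG(y(x))$, where $c$ is a constant and $G$ is any measurable, possibly random, function.*

*(c) The ratio of $\mathcal I_N$ to its infimum over all $N$-point designs tends to one in probability. In this case the limiting density is proportional to $w^{\tau/(\tau+\nu)}\mathbf 1_S(y)$.*

**Proof:** (a) The density $q^*$ determines $y^{-1}(S)$ up to a null set. By ergodicity, this set almost surely differs for two independent copies of $y$, so the law of $q^*$ has no atoms. By compactness, $\sup_\mu\mathbb P[\operatorname{dist}(\mu,q^*dx)<\delta]\to0$ as $\delta\to0$. Now apply Theorem 3.2(iii).

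(b) By Theorem 3.2(iii), it suffices to show that $q^*$ is almost surely not of this form. Suppose it is, and put $c'=2-c(1+\gamma)$. Then the $C^1$ function $\log(p_x^{c'}g^{-3})$ agrees almost everywhere with a function of $y$ on the nonempty open set $\{y\in\operatorname{int}S,\ g>0\}$. Its gradient
$$c'\nabla\log p_x-3g^{-2}\,\nabla^2y\,\nabla y$$
is therefore parallel to $\nabla y$ on that set. For fixed $x$, the Hessian is a nondegenerate Gaussian symmetric matrix independent of $\nabla y(x)$, so this has probability zero. By Fubini's theorem, it almost surely fails at almost every $x$.

(c) Fix $y$, and put
$$W=w\mathbf 1_S(y),\qquad V_N(x)=\frac{Nh^n\bar\sigma^2(x)}{\sigma^2}=\sup_v\frac{h^nv(x)^2}{E_N(v)},\qquad c_0=\frac1{(2\pi)^n}\int\frac{d\xi}{1+|\xi|^{2\tau}} .$$

*Lower bound.* Suppose $\mu_N\to\mu$, with absolutely continuous density $q$. For every $v$,
$$W(x)V_N(x)\ge2W(x)^{1/2}h^{n/2}v(x)-E_N(v).$$
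Insert $v=h^{-n/2}\beta(x)\,\phi(\theta(x)(\cdot-x)/h)$, with $\beta,\phi\in C_c^\infty(\mathbb R^n)$ and smooth $\theta>0$. Integrating in $x$ gives
$$\liminf_N\int WV_N\ge\int\big(2W^{1/2}\beta\phi(0)-\beta^2\theta^{2\tau-n}\|(-\Delta)^{\tau/2}\phi\|_2^2\big)dx-\|\phi\|_2^2\int\beta^2\theta^{-n}d\mu .$$
Pass to Borel $\beta$ and $\theta=(q+\epsilon)^{1/(2\tau)}$ as in Proposition 3.8, and optimize $\beta$ and $\phi$. This gives
$$\liminf_N\int WV_N\ge c_0\int Wq^{-\nu/\tau}. \tag{14}$$

*Upper bound.* Suppose the designs contain the $\varepsilon$-grid and dominate a continuous positive $q$ on every $U$. Fix $x$ in the interior of $U$. Let $v_x$ represent the functional $v\mapsto h^{n/2}v(x)$ for the form $h^{2\tau}\|\Lambda^\tau v\|_2^2+q(x)\|v\|_2^2$. Explicitly,
$$v_x=h^{-n/2}\phi_h((\cdot-x)/h),\qquad\hat\phi_h(\xi)=\big(q(x)+(h^2\lambda^{-2}+|\xi|^2)^\tau\big)^{-1}.$$
Its energy tends to $c_0q(x)^{-\nu/\tau}$. The functions $\hat\phi_h$ are bounded in $H^i$ for an integer $i\in(\tau,2\tau]$, so $v_x$ is $o(h^\tau)$ in $L^2$ outside any neighborhood of $x$. Continuity of $q$ and Lemma 3.3(b) give
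$$h^{n/2}v(x)=E^q(v_x,v)+o(1)E_N(v)^{1/2}.$$
By Lemma 3.3(c), $\limsup_NV_N(x)\le c_0q(x)^{-\nu/\tau}$. Lemma 3.3(a) gives $V_N\le C/\pi_j$ on $U_j$, so this bound can be integrated against $W$.

For any continuous positive probability density $q_1$, such designs exist with $q=(1-\varepsilon)q_1$: add $\lfloor N\int_Pq\rfloor$ points to the grid in each $t_N$-cell $P$. Let $\varepsilon\to0$ and optimize over $q_1$. Together with (14), this shows that the infimum of $\int WV_N$ tends to the minimum of $c_0\int Wq^{-\nu/\tau}$ over $\int q\le1$.

By Hölder's inequality, the unique minimizer is proportional to $W^{\tau/(\tau+\nu)}$. By (14) and compactness, asymptotically minimizing designs converge to it. This density has the form in (b). ∎

The corollary explains both the success and the limitation of output weighting. The likelihood ratio is the only way in which $p_x$ enters the optimal design. However, an error in the slope of the surrogate distorts the pdf most where the function is flat, and the weighted variance does not account for this. The two quantities also have different orders. The minimum of $\mathcal I_N^{1/2}$ is of order $h^\nu$, while the optimal error is of order $h^{\nu+(n-3)/2}$. For $n\ge4$ the output pdf is thus learned faster than the function itself.

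## 5 Conclusions

We have determined the smallest asymptotic log-pdf error that any sequential strategy can achieve for a noisy Matérn process, together with the unique sampling density that achieves it. On each level set this density is proportional to
$$\Big(\frac{p_x(x)}{p_y(y(x))\,|\nabla y(x)|^{3/2}}\Big)^{4\tau/(4\tau-3)},$$
and (1) gives the allocation between levels. Adaptivity is necessary for the optimal constant, and one round of it is sufficient.

The results assume a correctly specified prior and a fixed positive noise level, and they do not quantify the budget needed to reach the asymptotic regime. Corollary 4.1(c) concerns minimizers of the likelihood-weighted criterion; we have not analyzed its one-point-at-a-time implementations. Noise-free observations and the squared-exponential kernel are not covered by the present argument.

## References

[1] R. Altmeyer and R. Le Guével. Optimal $L^2$-approximation of occupation and local times for symmetric stable processes. arXiv:2108.11632, 2021.

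[2] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

[3] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[4] J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25, 2019.

[5] A. Blanchard and T. Sapsis. Output-weighted optimal sampling for Bayesian experimental design and uncertainty quantification. *SIAM/ASA J. Uncertain. Quantif.*, 9, 2021.

[6] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[7] A. Ditkowski, G. Fibich, and A. Sagiv. Density estimation in uncertainty propagation problems using a surrogate model. *SIAM/ASA J. Uncertain. Quantif.*, 8, 2020.

[8] X. Gong and Y. Pan. A generalized likelihood-weighted optimal sampling algorithm for rare-event probability quantification. arXiv:2310.14457, 2023.

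[9] M. A. Mohamad and T. P. Sapsis. Sequential sampling strategy for extreme event statistics in nonlinear dynamical systems. *Proc. Natl. Acad. Sci. USA*, 115, 2018.

[10] F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 74, 2005.

[11] E. Pickering, S. Guth, G. E. Karniadakis, and T. P. Sapsis. Discovering and forecasting extreme events via active learning in neural operators. *Nat. Comput. Sci.*, 2, 2022.

[12] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

[13] J. Qing, H. Moss, and M. Sachs. Active learning for Gaussian process regression under self-induced Boltzmann weights. arXiv:2605.10654, 2026.

[14] K. Ritter. Asymptotic optimality of regular sequence designs. *Ann. Statist.*, 24, 1996.

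[15] J. Sacks and D. Ylvisaker. Designs for regression problems with correlated errors. *Ann. Math. Statist.*, 37, 1966.

[16] A. Sagiv. Spectral convergence of probability densities for forward problems in uncertainty quantification. arXiv:2101.07395, 2021.

[17] T. P. Sapsis. Output-weighted optimal sampling for Bayesian regression and rare event statistics using few samples. *Proc. R. Soc. A*, 476, 2020.

[18] T. P. Sapsis and A. Blanchard. Optimal criteria and their asymptotic form for data selection in data-driven reduced-order modeling with Gaussian process regression. arXiv:2112.02636, 2021.

[19] B. W. Silverman. Spline smoothing: the equivalent variable kernel method. *Ann. Statist.*, 12, 1984.

[20] P. Sollich and C. K. I. Williams. Using the equivalent kernel to understand Gaussian process regression. In *Advances in Neural Information Processing Systems 17*, 2004.
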